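# A Short Proof That MAP Inference in Disjunctive Bayesian Networks Is $\mathsf{NP}^{\mathsf{PP}}$-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayesian networks whose roots have rational probabilities and whose other nodes are disjunctions of their parents. Mauá, de Campos and Cozman stated that the MAP decision problem for these networks is $\mathsf{NP}^{\mathsf{PP}}$-complete even when all evidence is positive. We prove this by a direct reduction from E-MAJSAT that uses one root per literal, one node per clause, and a single estimate. A short addition gives completeness with no evidence at all, a case they left open.

## 1 Introduction

How can a network that contains only disjunctions count the models of a formula that contains negations? The question is at the heart of the main theorem of Mauá, de Campos and Cozman [7, Theorem 5], which says that MAP inference in such networks is $\mathsf{NP}^{\mathsf{PP}}$-complete under positive evidence. Their argument passes through an intermediate 1-in-3 satisfiability problem and gives each *occurrence* of a literal its own root. It then needs one gadget inside each clause, and two more kinds of gadgets to make the occurrences of a variable agree.

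None of this is necessary. Give each *literal* one root, and observe that every clause, including every tautology $x\vee\neg x$, contains a true root. The smallest sets of true roots that fit these observations are the models of the formula, if it has any. When roots are rarely true, all larger sets together are less probable than a single model, so the probability of the evidence reveals the number of models.

Section 2 fixes the definitions. Section 3 discusses earlier work, proves the theorem, and then gives two extensions. Section 4 concludes.

## 2 MAP in networks specified by disjunctions

We follow the notation of [7]. All variables take values in $\{0,1\}$. The roots of a network are independent, and their probabilities are rational numbers written in binary. A network is specified in $\mathsf{Prop}(\vee)$ if each non-root node is defined by an equivalence $X\Leftrightarrow Y_1\vee\dots\vee Y_j$ over its parents. The language $\mathsf{Prop}(\wedge)$ is defined likewise. For a language $\mathcal L$, the problem $\mathsf{MAP}_d(\mathcal L)$ is:

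> **Input:** A network specified in $\mathcal L$, a list $\mathbf M$ of MAP variables, evidence $\mathbf E$ assigning values to some other variables, and a rational $\gamma$.
> **Question:** Is $\max_{\mathbf m}\mathbb P(\mathbf M=\mathbf m,\mathbf E)>\gamma$?

In $\mathsf{MAP}^+_d(\mathcal L)$ every observed value is 1, and in $\mathsf{MAP}^0_d(\mathcal L)$ nothing is observed.

All reductions are polynomial-time many-one. The only hardness result we use is the $\mathsf{NP}^{\mathsf{PP}}$-completeness of the canonical problem E-MAJSAT [6]:

> **Input:** A Boolean formula $\psi(x_1,\dots,x_r)$ over $\wedge,\vee,\neg$, and an integer $1\le k\le r$.
> **Question:** Does some assignment to $x_1,\dots,x_k$ have more than half of its $2^{r-k}$ extensions satisfy $\psi$?

## 3 Complexity Results

### 3.1 Overview

Park and Darwiche [8] proved that MAP is $\mathsf{NP}^{\mathsf{PP}}$-complete for general networks. The closest work to ours is the argument for disjunctions in [7], from which we keep the idea of making roots so unlikely that unwanted configurations amount to a rounding error. Cozman and Mauá [2] later used a 1-in-3 problem again to prove the analogous $\mathsf{PP}$-completeness of marginal inference. Threshold counting is also known to be $\mathsf{PP}$-complete for general monotone formulas [4].

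The use of one variable per literal is the well-known *dual-rail encoding*. Up to complementing the variables, our constraints are those with which Ignatiev, Morgado and Marques-Silva [5] reduce SAT to Horn MaxSAT. Our contribution in Theorem 1 is to combine this encoding with unlikely roots, which removes the intermediate problem and all three gadgets of [7].

The starting point of the reduction needs some care. The argument in [7] starts from E-MAJSAT for 3-CNF formulas with threshold one half. Akmal and Williams [1, Theorem 1.2] have since shown that this problem is NP-complete, so it is not $\mathsf{NP}^{\mathsf{PP}}$-hard unless $\mathsf{NP}=\mathsf{NP}^{\mathsf{PP}}$. We start from unrestricted formulas and preserve the *number* of models, rather than their proportion, so the difficulty does not arise.

Section 3.2 contains the whole proof of the main theorem. The two later results are additions to it.

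Theorem 2 shows that hardness persists in two-layer networks with two parents per non-root node, which is the shape built in [7]. It uses the consistency graph of Feige et al. [3].

Theorem 3 removes the evidence. For this case [7, Theorem 7] states $\mathsf{PP}$-hardness, by a reduction from a majority problem for 2-CNF formulas that is now known to be in $\mathsf P$ [1], and leaves the exact complexity open. We know of no earlier resolution. Our argument adapts Shimony's probability drains [9] and Park and Darwiche's device of turning evidence variables into MAP variables [8, Theorem 2].

### 3.2 MAP with positive evidence

**Theorem 1.** $\mathsf{MAP}^+_d(\mathsf{Prop}(\vee))$ *is* $\mathsf{NP}^{\mathsf{PP}}$*-complete.*

*Proof.* Membership holds for Bayesian networks in general [8, Theorem 1]: guess $\mathbf m$, and ask a $\mathsf{PP}$ oracle whether $\mathbb P(\mathbf M=\mathbf m,\mathbf E)>\gamma$.

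For hardness, take an instance $(\psi,k)$ of E-MAJSAT and convert $\psi$ to CNF in the standard way [10]. That is, give each connective a new variable, add clauses of at most three literals equating that variable with the value of the connective, and assert the output. Each model of $\psi$ extends to exactly one model of the CNF, and there are no other models. Let $x_1,\dots,x_n$ be all the variables, old and new. Add the clauses $x_i\vee\neg x_i$ for $i=1,\dots,n$, and call the result $\phi$.

For $\mathbf m\in\{0,1\}^k$, let $N(\mathbf m)$ be the number of models of $\phi$ with $(x_1,\dots,x_k)=\mathbf m$. We must decide whether $N(\mathbf m)\ge t$ for some $\mathbf m$, where $t=\lfloor 2^{r-k-1}\rfloor+1$.

Put $\varepsilon=4^{-n-1}$. The network has a root $R_\ell$ for each of the $2n$ literals $\ell$, and a node $E_c$ for each clause $c$ of $\phi$:
$$
\mathbb P(R_\ell=1)=\frac{\varepsilon}{1+\varepsilon},
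\qquad\qquad
E_c\Leftrightarrow\bigvee_{\ell\in c}R_\ell .
$$
The evidence $\mathbf E$ sets every $E_c$ to 1, and $\mathbf M=(R_{x_1},\dots,R_{x_k})$.

Identify a configuration of the roots with the set $S=\{\ell:R_\ell=1\}$. Its probability is $\alpha\,\varepsilon^{|S|-n}$, where $\alpha=\varepsilon^n/(1+\varepsilon)^{2n}$. The evidence holds exactly when $S$ meets every clause. Such a set meets each of the $n$ disjoint pairs $\{x_i,\neg x_i\}$, so there are two cases.

- **$|S|=n$.** Then $S$ contains exactly one literal from each pair, so it is a truth assignment, and meeting every clause means satisfying $\phi$. Hence exactly $N(\mathbf m)$ of these sets have $\mathbf M=\mathbf m$, and each has probability $\alpha$.
- **$|S|>n$.** There are at most $4^n$ such sets, each of probability at most $\alpha\varepsilon$. Their total probability is at most $\alpha/4$.

Therefore, for every $\mathbf m$,
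$$
\alpha N(\mathbf m)\;\le\;\mathbb P(\mathbf M=\mathbf m,\mathbf E)\;\le\;\alpha\left(N(\mathbf m)+\tfrac14\right). \tag{1}
$$
Since $N(\mathbf m)$ is an integer, this probability exceeds $\gamma=\alpha(t-\tfrac12)$ if and only if $N(\mathbf m)\ge t$. The network has a number of nodes and edges linear in the size of $\psi$, and all the rationals have $O(n^2)$ bits, so the reduction runs in polynomial time. $\square$

### 3.3 Two parents, and no evidence

Membership in $\mathsf{NP}^{\mathsf{PP}}$ holds as before for all the problems below, so we only prove hardness. We keep the notation $\phi$, $N$ and $t$.

**Theorem 2.** $\mathsf{MAP}^+_d(\mathsf{Prop}(\vee))$ *remains* $\mathsf{NP}^{\mathsf{PP}}$*-complete when every non-root node is the disjunction of two roots.*

*Proof.* Let $\phi$ have $h$ clauses. A *row* is a clause together with an assignment to its variables that satisfies it. There are $s\le 8h$ rows. For this proof, put $\varepsilon=2^{-s-2}$ and $\alpha=\varepsilon^{s-h}/(1+\varepsilon)^s$.

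Give each row a root that equals 1 with probability $\varepsilon/(1+\varepsilon)$, and call the row *chosen* if its root is 0. Whenever two rows disagree on a variable, add the disjunction of their roots and observe it to be 1. For $i\le k$, the $i$-th MAP variable is the root of the row $(x_i\vee\neg x_i,\ x_i=0)$.

The evidence says that the chosen rows agree with each other, which allows at most one row per clause. The allowed choices of exactly $h$ rows correspond bijectively to the models of $\phi$, by restricting a model to each clause. Each such choice has probability $\alpha$, and in it the $i$-th MAP variable equals $x_i$. The choices of fewer than $h$ rows have total probability at most $2^s\alpha\varepsilon=\alpha/4$. Thus (1) holds, and the threshold $\alpha(t-\frac12)$ again gives a polynomial-time reduction. $\square$

**Theorem 3.** $\mathsf{MAP}^0_d(\mathsf{Prop}(\vee))$ *and* $\mathsf{MAP}^0_d(\mathsf{Prop}(\wedge))$ *are* $\mathsf{NP}^{\mathsf{PP}}$*-complete.*

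*Proof.* Take the network and the numbers $\alpha,\gamma$ from the proof of Theorem 1. Let $L=O(n^2)$ be the least integer with $2^{-L}<\alpha/4$. Add roots $Z_1,\dots,Z_L$ of probability $1/2$, and add nodes
$$
D_{c,j}\Leftrightarrow E_c\vee Z_j
$$
for all clauses $c$ and all $j\le L$. The MAP variables are now $\mathbf M$ together with the list $\mathbf D$ of all the $D_{c,j}$. Nothing is observed, but we still write $\mathbf E$ for the event that every $E_c$ equals 1.

Fix the values of the roots $R_\ell$. If $\mathbf E$ holds, then every $D_{c,j}$ equals 1. If it fails, then some $E_c$ is 0, so $(D_{c,1},\dots,D_{c,L})=(Z_1,\dots,Z_L)$, and each value of $\mathbf D$ has conditional probability at most $2^{-L}$. Averaging over the $R_\ell$ gives
$$
\mathbb P(\mathbf M=\mathbf m,\mathbf E)\;\le\;\max_{\mathbf d}\,\mathbb P(\mathbf M=\mathbf m,\mathbf D=\mathbf d)\;\le\;\mathbb P(\mathbf M=\mathbf m,\mathbf E)+2^{-L}.
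$$
By (1), the middle term is at least $\alpha N(\mathbf m)$ and less than $\alpha(N(\mathbf m)+\frac12)$. It therefore exceeds $\gamma$ if and only if $N(\mathbf m)\ge t$, which proves the result for $\mathsf{Prop}(\vee)$.

For $\mathsf{Prop}(\wedge)$, complement every variable. Disjunctions become conjunctions, each root probability $p$ becomes $1-p$, and the maximum is unchanged. $\square$

In particular, $\mathsf{MAP}_d(\mathsf{Prop}(\wedge))$ is $\mathsf{NP}^{\mathsf{PP}}$-complete, which is Theorem 6 of [7].

## 4 Conclusion

The hardness of MAP for disjunctions with positive evidence rests on one observation: unlikely roots can play the role of negation. Evidence requires at least one of two opposite literals to be true, and the prior makes it negligibly likely that both are. Fair coins can in turn play the role of evidence. So, with rational root probabilities given in binary, either disjunction or conjunction alone gives MAP its full complexity, even when nothing is observed.
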